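\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hQ}{\widehat{\mathbb{Q}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Kernel Neural Optimal Transport from Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel costs rule out fake solutions of the Neural Optimal Transport (NOT) saddle point problem when the two distributions are known exactly. We extend this guarantee to distributions given by $n$ samples and find its optimal rate. For the distance-induced kernel, every solution of the empirical dual problem recovers the true conditional plan with mean squared MMD error $n^{-1/d}$, up to logarithmic factors. Here $d\geq2$ is the smaller of the dimensions of the two domains. We also give a bound for all continuous characteristic kernels, and matching minimax lower bounds for the distance-induced and Gaussian kernels.
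\end{abstract}

\section{Introduction}

Neural Optimal Transport \cite{not} learns a stochastic optimal transport (OT) plan by solving a max-min problem over a potential $f$ and a map $T$. This problem may have \textit{fake} solutions, i.e., optimal pairs $(f,T)$ whose map does not represent an OT plan. Korotin, Selikhanovych and Burnaev \cite[Theorem 2]{knot} proved that there are none for the $\gamma$-weak cost of a continuous characteristic kernel with $\gamma\in(0,1]$.

Their theorem assumes that an optimal potential exists, that the problem is solved exactly, and that the two distributions are known. Later works address the first two assumptions \cite{bprs,gnot,bary}. This paper is about the third one. A potential trained on a finite dataset is optimal for the empirical distributions. The existing bounds compare its map with the empirical OT plan, and do not say how far it is from the true plan on new inputs.

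\textbf{Contributions.} We prove a version of \cite[Theorem 2]{knot} which holds for all $\gamma>0$ and needs none of the three assumptions (\S\ref{sec-stable}). We bound its statistical error for arbitrary continuous characteristic kernels (\S\ref{sec-any}). Our \textit{main result} is a sharper rate for the distance-induced kernel, the one used in practice. It rests on a new dimension-free regularity estimate for conditional plans (\S\ref{sec-dist}). We show that no estimator achieves a better exponent (\S\ref{sec-lower}). We assume neither densities nor smoothness of the distributions, and the potential may be any continuous function.

\textbf{Notations.} The sets $\X,\Y\subset\R^D$ are compact, and $|\cdot|$ is the Euclidean norm. We write $\mathcal P(\Y)$ for probability distributions and $\mathcal C(\Y)$ for continuous functions on $\Y$. The couplings of $\bP$ and $\bQ$ form the set $\Pi(\bP,\bQ)$, the conditionals of a plan are $\pi_x=\pi(\cdot|x)$, and $\sharp$ is the push-forward. A positive definite symmetric (PDS) kernel is written as $k(y,y')=\langle u(y),u(y')\rangle$, where $u$ maps to a Hilbert space. For a signed measure $\nu$, put $u(\nu)=\int u\,d\nu$ and $\|\nu\|_k=\|u(\nu)\|$. Thus $\|\mu-\mu'\|_k$ is the maximum mean discrepancy (MMD), and $k$ is \textit{characteristic} if this is a metric on distributions. The sign $\lesssim$ hides constants which do not depend on $n$, $D$, the distributions or the potential.

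\section{Background on Optimal Transport}\label{sec-back}

\textbf{Weak OT with kernel costs.} Throughout, $k$ is a continuous characteristic PDS kernel on $\X\cup\Y$, and $\gamma>0$. Put $c(x,y)=\frac12\|u(x)-u(y)\|^2$. The $\gamma$-weak kernel cost of \cite{knot} is
\[
C(x,\mu)=\int c(x,y)\,d\mu(y)-\frac\gamma2\iint c(y,y')\,d\mu(y)\,d\mu(y').
\]
An \textit{OT plan} between $\bP\in\mathcal P(\X)$ and $\bQ\in\mathcal P(\Y)$ minimizes $\int C(x,\pi_x)\,d\bP(x)$ over $\pi\in\Pi(\bP,\bQ)$. This is a weak OT problem in the sense of \cite{grst}. The \textit{distance-induced kernel} $k(x,y)=\frac12(|x|+|y|-|x-y|)$ is characteristic \cite{sej} and gives $c(x,y)=\frac12|x-y|$. The \textit{Gaussian kernel} $k(x,y)=e^{-|x-y|^2/2}$ is characteristic too.

\textbf{Neural Optimal Transport (NOT).} Fix an atomless distribution $\bS$ on a Polish space $\mathcal Z$. NOT solves $\sup_f\inf_T\mathcal L(f,T)$ over $f\in\mathcal C(\Y)$ and measurable $T:\X\times\mathcal Z\to\Y$, where
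\[
\mathcal L(f,T)=\int\Big[C(x,\pi^T_x)-\int f\,d\pi^T_x\Big]d\bP(x)+\int f\,d\bQ,\qquad \pi^T_x=T(x,\cdot)\sharp\bS.
\]
Every measurable family of conditionals has the form $\pi^T$. We call $T$ a \textit{stochastic OT map} if $\pi^T$ gives the conditionals of an OT plan. The weak $C$-transform and the dual objective are
\[
f^C(x)=\inf_{\mu\in\mathcal P(\Y)}\Big[C(x,\mu)-\int f\,d\mu\Big],\qquad J(f)=\int f^C d\bP+\int f\,d\bQ.
\]

\textbf{Duality gaps.} As in \cite{gnot}, the errors of the inner and outer problems are
\[
\eps_1(f,T)=\mathcal L(f,T)-J(f),\qquad \eps_2(f)=\sup J-J(f),
\]
and two families of conditionals are compared by $\rho^2(\pi,\pi')=\int\|\pi_x-\pi'_x\|_k^2\,d\bP(x)$. We write $\widehat J$, $\widehat\eps_2$, $\widehat\rho$ for the same objects built from another pair $(\hP,\hQ)\in\mathcal P(\X)\times\mathcal P(\Y)$.

\section{Removing Fake Solutions under Sampling}

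In \S\ref{sec-stable}, we treat arbitrary perturbations of $\bP$ and $\bQ$. In \S\ref{sec-any}, we turn to empirical distributions. In \S\ref{sec-dist}, we sharpen the bound for the distance-induced kernel. All the \textit{proofs} are in Appendix \ref{sec-proofs}.

\subsection{Saddle Points of Perturbed Problems}\label{sec-stable}

We first describe the best response to an arbitrary potential.

\begin{lemma}[Solution of the inner problem]\label{lem-inner}
For $f\in\mathcal C(\Y)$ and $x\in\X$, the infimum $f^C(x)$ is attained at a unique $\mu^f_x$. For a suitable constant $\lambda=\lambda(f,x)$, the function
\[
V^f_x(y)=c(x,y)-\gamma\int c(y,y')\,d\mu^f_x(y')-\lambda
\]
satisfies $V^f_x\geq f$ on $\Y$, with equality on $\supp\mu^f_x$. For all $\nu\in\mathcal P(\Y)$ and $x'\in\X$,
\begin{gather}
G_f(x,\nu)\stackrel{def}{=}C(x,\nu)-\int f\,d\nu-f^C(x)=\int(V^f_x-f)\,d\nu+\frac\gamma2\|\nu-\mu^f_x\|_k^2,\label{eq-G}\\
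\|\mu^f_x-\mu^f_{x'}\|_k\leq\frac1\gamma\|u(x)-u(x')\|,\qquad G_f(x,\mu^f_{x'})\leq\frac1\gamma\|u(x)-u(x')\|^2.\label{eq-lip}
\end{gather}
Moreover, $\inf_T\mathcal L(f,T)=J(f)$, and the infimum is attained when $\pi^T=\mu^f$.
\end{lemma}

A trained potential may be very irregular. The next lemma shows that it always induces the same conditionals as a regular one. Let $\mathsf d(y,y')=\max_{v\in\X\cup\Y}|c(v,y)-c(v,y')|$, and let $\mathbb W_{\mathsf d}$ be the Wasserstein-1 distance for this metric. For the distance-induced kernel, $\mathsf d(y,y')=\frac12|y-y'|$.

\begin{lemma}[Envelope of a potential]\label{lem-env}
The function $\bar f=\inf_{x\in\X}V^f_x$ satisfies $\bar f\geq f$, $\bar f^C=f^C$ and $\mu^{\bar f}=\mu^f$. With respect to $\mathsf d$, the function $\bar f$ is $(1+\gamma)$-Lipschitz and $f^C$ is $1$-Lipschitz.
\end{lemma}

\begin{theorem}[Stability of all saddle points]\label{thm-stable}
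The OT plan $\pi^*$ between $\bP$ and $\bQ$ exists and is unique, and $J$ has a maximizer in $\mathcal C(\Y)$. For each maximizer $f^*$, the minimizers of $\mathcal L(f^*,\cdot)$ are exactly the stochastic OT maps.

For any $(\hP,\hQ)$, let $\Delta\geq0$ be the smallest number such that
\begin{equation}\label{eq-main}
\rho(\pi^T,\pi^*)\leq\sqrt{\tfrac2\gamma\,\eps_1(f,T)}+\sqrt{\tfrac2\gamma\,\widehat\eps_2(f)}+\Delta\qquad\text{for \underline{all} }f\in\mathcal C(\Y)\text{ and \underline{all} }T.
\end{equation}
Then $\Delta^2\leq\frac4\gamma\big[\mathbb W_{\mathsf d}(\bP,\hP)+(1+\gamma)\mathbb W_{\mathsf d}(\bQ,\hQ)\big]$.
\end{theorem}

For $(\hP,\hQ)=(\bP,\bQ)$ we have $\Delta=0$. This case gives \cite[Theorem 2]{knot} and, for kernel costs, the bound of \cite[Theorem 3]{gnot}. In general, \eqref{eq-main} only asks $f$ to be nearly optimal for the \textit{perturbed} problem. The inner gap $\eps_1$ vanishes for the best response $\mu^f$, which is determined by $f$ alone. So $\Delta$ accounts for the entire effect of not knowing $\bP$ and $\bQ$, and it is the quantity that we study below.

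\subsection{Sample Complexity for General Kernels}\label{sec-any}

From now on, $\hP$ and $\hQ$ are the empirical distributions of two independent i.i.d.\ samples of size $n\geq2$ from $\bP$ and $\bQ$. The bound of Theorem \ref{thm-stable} is then governed by the more complex of the two distributions. The next result does not involve the complexity of $\bQ$. Let $\mathbb W_u^2$ be the classical OT cost for $\|u(x)-u(x')\|^2$.

\begin{theorem}[A bound free of the target's dimension]\label{thm-any}
Suppose that $\X$ is partitioned into $N$ Borel cells whose images under $u$ have diameter at most $r$. Let $R$ be the diameter of $u(\Y)$. Then
\[
\E\Delta^2\leq\frac{8r^2+40\,\E\mathbb W_u^2(\bP,\hP)}{\gamma^2}+\frac{2R^2N}{n}.
\]
In particular, for the Gaussian kernel and $\X=[0,1]^d\times\{0\}$ with $d\geq2$, we have $\E\Delta^2\lesssim n^{-2/(d+2)}$ for every $\Y$. The constant depends only on $d$ and $\gamma$.
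\end{theorem}

\subsection{The Distance-Induced Kernel Adapts to the Lower Dimension}\label{sec-dist}

We call a set \textit{$(A,d)$-small} if, for each $r\in(0,1]$, it is covered by at most $Ar^{-d}$ Euclidean balls of radius $r$ centered in it. For the distance-induced kernel on a $d$-dimensional cube, Theorem \ref{thm-any} gives at best $n^{-1/(d+1)}$. The true exponent is larger.

\begin{theorem}[Main result: rate for the distance-induced kernel]\label{thm-dist}
Let $k$ be the distance-induced kernel and $d\geq2$. If \underline{at least one} of $\X,\Y$ is $(A,d)$-small, then for all $\bP\in\mathcal P(\X)$ and $\bQ\in\mathcal P(\Y)$,
\[
\E\Delta^2\lesssim n^{-1/d}\log^4n.
\]
If $\Y$ is $(A,d)$-small and $d>2$, then $\E\Delta^2\lesssim n^{-1/d}$. The constants depend only on $A$, $d$, $\gamma$ and $\operatorname{diam}(\X\cup\Y)$.
\end{theorem}

One may take $\X=\supp\bP$, and the learner does not have to know this set.

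The hard case is a small $\X$ with an arbitrary $\Y$. In classical OT, the potential on $\Y$ is the $c$-transform of a scalar function on $\X$, so it inherits the low complexity of $\X$ \cite{lca}. Here $\bar f$ depends on the entire family of distributions $\mu^f_x$, and \eqref{eq-lip} makes this family only $\frac12$-H\"older in $x$. We show that the functions $V^f_x$ are nevertheless almost Lipschitz in $x$.

\begin{proposition}[Dimension-free regularity of conditional plans]\label{prop-reg}
Let $k$ be the distance-induced kernel and $\operatorname{diam}(\X\cup\Y)\leq1$. Fix $x\in\X$ and $h\in(0,1]$, and put $L=\log\frac{e(1+\gamma)}h$. There is a map $\Psi_{x,h}$ from $\Y$ to the unit ball of a Hilbert space such that, for all $f\in\mathcal C(\Y)$ and all $x'\in\X$ with $|x-x'|\leq h$:
\begin{enumerate}
\item[(a)] $\max_{\Y}|V^f_{x'}-V^f_x|\leq28hL^{1/4}$;
\item[(b)] $V^f_{x'}-V^f_x=\langle\vartheta,\Psi_{x,h}(\cdot)\rangle$ on $\Y$ for some $\vartheta$ with $\|\vartheta\|\leq50hL^{3/4}$;
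\item[(c)] $\big|\int y\,d\mu^f_x(y)-\int y\,d\mu^f_{x'}(y)\big|\leq24hL^{1/4}/\gamma$.
\end{enumerate}
\end{proposition}

Parts (a) and (b) yield Theorem \ref{thm-dist} by chaining. Part (c) with $f=f^*$ says that the barycentric projection of the OT plan is Lipschitz up to the factor $L^{1/4}$, whatever $\bP$ and $\bQ$ are.

\section{Related Work}

\textbf{Duality and fake solutions.} Lipschitz dual maximizers for Lipschitz weak costs appear in \cite{bbp}. Integrable maximizers exist under much weaker assumptions \cite{bprs}. In \cite{gnot}, fake solutions are excluded for strictly convex cost functionals. Duality gap bounds for strongly convex ones are proved in \cite{gnot,bary}. We therefore claim little novelty for the unperturbed case of Theorem \ref{thm-stable}. The first bound in \eqref{eq-lip} is the feature-space form of a known property of the weak quadratic cost \cite{abc,gj}.

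\textbf{Statistical OT.} Combining the stability of the dual objective with empirical processes is a standard way to estimate OT maps \cite{hr}. Max-min neural solvers for the \textit{strong} quadratic cost are analysed from this viewpoint in \cite{tar}, and \cite{chu} studies recovery for such solvers under added noise. Adaptation to the lower dimension was discovered in \cite{lca} for the classical OT \textit{cost}, and we follow that argument when $\Y$ is small. The principle also holds for entropic and other divergence regularizers \cite{gh,gns}, where the rates are parametric. Those results do not cover kernel costs, for which parametric rates are impossible (\S\ref{sec-lower}). The cell averaging behind Theorem \ref{thm-any} is related to the block approximation of \cite{cdps}. We know of no earlier minimax rates for plans with weak kernel costs.

\textbf{Weighted positivity.} For odd $D$, the function $|y|$ is a multiple of the fundamental solution of a polyharmonic operator. Mayboroda and Maz'ya \cite{mm} bound derivatives of solutions to polyharmonic equations in arbitrary domains by means of weighted integral identities. The proof of Proposition \ref{prop-reg} borrows the idea of testing against a weighted solution from that theory. Our identity is algebraic and does not depend on the dimension.

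\section{Optimality of the Rates}\label{sec-lower}

An \textit{estimator} is a measurable rule which turns the two samples into conditionals $\widehat\pi_x\in\mathcal P(\Y)$, $x\in\X$. The minimax risk is $\mathcal R_n=\inf_{\widehat\pi}\sup_{\bP,\bQ}\E\rho^2(\widehat\pi,\pi^*)$.

\begin{theorem}[Lower bounds for all estimators]\label{thm-lower}
Let $d\geq1$ be an integer and $\gamma>0$. The following bounds hold with constants depending only on $d$ and $\gamma$.
\begin{enumerate}
\item[(a)] For the distance-induced kernel, if $\X$ and $\Y$ contain $[0,1]^d\times\{0\}$, then $\mathcal R_n\gtrsim n^{-1/d}$.
\item[(b)] For the Gaussian kernel, if $\X=[0,1]^d\times\{0\}$, $\Y=\{|y|\leq2\}$ and $D$ is large enough in terms of $n,d,\gamma$, then $\mathcal R_n\gtrsim n^{-2/(d+2)}$.
\end{enumerate}
\end{theorem}

Conversely, fix a dense sequence in $\mathcal C(\Y)$, take its first element $f$ with $\widehat\eps_2(f)\leq1/n$, and output $\mu^f$. By \eqref{eq-main}, this estimator has risk at most $2\E\Delta^2+4/(\gamma n)$. Together with Theorems \ref{thm-any}--\ref{thm-lower}, this proves the following.

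\begin{corollary}[Minimax rates]
For the distance-induced kernel, $\X=[0,1]^s\times\{0\}$, $\Y=[0,1]^t\times\{0\}$ and $s,t\geq2$,
\[
n^{-1/\min(s,t)}\lesssim\mathcal R_n\lesssim n^{-1/\min(s,t)}\log^4n.
\]
The logarithm is absent if $s\geq t\geq3$. In the setting of Theorem \ref{thm-lower}(b) with $d\geq2$, the risk $\mathcal R_n$ has exact order $n^{-2/(d+2)}$.
\end{corollary}

Thus the exponent in Theorem \ref{thm-any} cannot be improved for general kernels. The gain in Theorem \ref{thm-dist} requires the structure of the distance-induced kernel.

\section{Discussion}

\textbf{Potential impact.} With kernel costs, the capacity of the potential does not have to be restricted to prevent overfitting. Every continuous potential which solves the empirical problem has a best response close to the true plan.

\textbf{Limitations (theory).} We do not know whether a logarithm is needed in Theorem \ref{thm-dist}, and we do not determine the rates for $d<2$. The Gaussian lower bound lets $D$ grow with $n$, so faster rates may hold for fixed $D$.

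\textbf{Limitations (practice).} The gap $\eps_1$ is taken under $\bP$. Some condition of this kind is necessary, since training points do not constrain an arbitrary $T$ elsewhere. To benefit from a small $\Y$, the map has to take values in $\Y$. We do not study whether gradient descent-ascent makes the gaps small, and we report no experiments.

\appendix
\section{Proofs}\label{sec-proofs}

If $\nu$ has zero total mass, then $\iint c\,d\nu\,d\nu=-\|\nu\|_k^2$. Put $U_{x,\mu}(y)=c(x,y)-\gamma\int c(y,y')\,d\mu(y')$. Expanding $C$ gives two identities, valid for all $\mu,\nu\in\mathcal P(\Y)$:
\begin{gather}
C(x,\nu)=C(x,\mu)+\int U_{x,\mu}\,d(\nu-\mu)+\frac\gamma2\|\nu-\mu\|_k^2,\label{eq-exp}\\
C(x,\nu)-C(x,\mu)+C(x',\mu)-C(x',\nu)=\langle u(x)-u(x'),u(\mu-\nu)\rangle.\label{eq-swap}
\end{gather}
The map $\mu\mapsto u(\mu)$ is a continuous injection of the weakly compact set $\mathcal P(\Y)$. Hence MMD metrizes weak convergence.

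\subsection{Stability}

\begin{proof}[Proof of Lemma \ref{lem-inner}]
A minimizer $\mu$ exists by compactness. Differentiating along the segment from $\mu$ to $\nu$ and using \eqref{eq-exp}, we get $\int(U_{x,\mu}-f)\,d(\nu-\mu)\geq0$ for all $\nu$. So $\mu$ is supported where $U_{x,\mu}-f$ attains its minimum, which we call $\lambda$. Now \eqref{eq-exp} becomes \eqref{eq-G}, and uniqueness follows.

By \eqref{eq-G} and \eqref{eq-swap},
\[
\gamma\|\mu^f_x-\mu^f_{x'}\|_k^2\leq G_f(x,\mu^f_{x'})+G_f(x',\mu^f_x)=\langle u(x)-u(x'),u(\mu^f_x-\mu^f_{x'})\rangle.
\]
The Cauchy--Schwarz inequality gives both bounds in \eqref{eq-lip}. In particular, $x\mapsto\mu^f_x$ is weakly continuous, so it equals $\pi^T$ for some $T$. The last claim follows from
\begin{equation}\label{eq-eps1}
\eps_1(f,T)=\int G_f(x,\pi^T_x)\,d\bP(x)\geq\frac\gamma2\rho^2(\pi^T,\mu^f).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-env}]
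Each $V^f_x$ is $(1+\gamma)$-Lipschitz and each $C(\cdot,\mu)$ is $1$-Lipschitz. Infima preserve these bounds. Next, $f\leq\bar f\leq V^f_x$, with equalities on $\supp\mu^f_x$. By \eqref{eq-G},
\[
C(x,\nu)-\int\bar f\,d\nu=f^C(x)+\int(V^f_x-\bar f)\,d\nu+\frac\gamma2\|\nu-\mu^f_x\|_k^2.
\]
The right side has minimum $f^C(x)$, attained at $\nu=\mu^f_x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-stable}]
\textbf{Part 1} (exact problem). Clearly $\|f^C-g^C\|_\infty\leq\|f-g\|_\infty$. Hence $J$ is continuous, and
\begin{equation}\label{eq-cont}
\frac\gamma2\|\mu^g_x-\mu^f_x\|_k^2\leq G_f(x,\mu^g_x)\leq2\|f-g\|_\infty.
\end{equation}
Adding a constant to $f$ does not change $J$, and $J(\bar f)\geq J(f)$. So it suffices to maximize $J$ over the $(1+\gamma)$-Lipschitz functions vanishing at a fixed point. A maximizer exists by the Arzel\`a--Ascoli theorem.

Let $f^*$ be any maximizer, $\zeta\in\mathcal C(\Y)$ and $f_t=f^*+t\zeta$ with $t>0$. Then $f_t^C(x)\geq(f^*)^C(x)-t\int\zeta\,d\mu^{f_t}_x$, so
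\[
0\geq\frac{J(f_t)-J(f^*)}t\geq\int\zeta\,d\bQ-\iint\zeta\,d\mu^{f_t}_x\,d\bP(x).
\]
Let $t\to0$, using \eqref{eq-cont} and dominated convergence, and repeat with $-\zeta$. We obtain $\int\mu^{f^*}_x\,d\bP(x)=\bQ$. Thus $\pi^*_x=\mu^{f^*}_x$ defines a plan in $\Pi(\bP,\bQ)$.

For every $\pi\in\Pi(\bP,\bQ)$ and every $f$,
\begin{equation}\label{eq-gap}
\int C(x,\pi_x)\,d\bP(x)-J(f)=\int G_f(x,\pi_x)\,d\bP(x)\geq\frac\gamma2\rho^2(\pi,\mu^f).
\end{equation}
Taking $f=f^*$ shows that $\pi^*$ is the unique OT plan and that its cost is $\max J$. By \eqref{eq-eps1}, $T$ minimizes $\mathcal L(f^*,\cdot)$ exactly when $\pi^T_x=\pi^*_x$ for $\bP$-almost all $x$. Taking $\pi=\pi^*$ in \eqref{eq-gap} gives
\begin{equation}\label{eq-eps2}
\frac\gamma2\rho^2(\mu^f,\pi^*)\leq\eps_2(f).
\end{equation}

\textbf{Part 2} (perturbed problem). By \eqref{eq-eps1} and the triangle inequality,
\[
\Delta=\sup_f\Big[\rho(\mu^f,\pi^*)-\sqrt{2\widehat\eps_2(f)/\gamma}\Big]_+.
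\]
By continuity, a countable dense set of $f$ suffices, so $\Delta$ is measurable in the samples. Replacing $f^*$ with its envelope, we may assume that $f^*$ is an envelope. Put
\[
Z=(J-\widehat J)(f^*)+\sup_f(\widehat J-J)(\bar f)\geq0.
\]
We apply \eqref{eq-eps2} to $\bar f$ and use $\mu^{\bar f}=\mu^f$ and $\widehat J(\bar f)\geq\widehat J(f)$:
\[
\frac\gamma2\rho^2(\mu^f,\pi^*)\leq J(f^*)-J(\bar f)\leq\widehat J(f^*)-\widehat J(\bar f)+Z\leq\widehat\eps_2(f)+Z.
\]
Therefore
\begin{equation}\label{eq-Z}
\Delta^2\leq2Z/\gamma.
\end{equation}
By Lemma \ref{lem-env}, each of the two terms of $Z$ is at most $\mathbb W_{\mathsf d}(\bP,\hP)+(1+\gamma)\mathbb W_{\mathsf d}(\bQ,\hQ)$.
\end{proof}

\subsection{General Kernels}

\begin{proof}[Proof of Theorem \ref{thm-any}]
Write $\mu^*=\mu^{f^*}$ and $G=G_{f^*}$. Applying \eqref{eq-eps2} for the pair $(\hP,\hQ)$ to both $f$ and $f^*$ gives
\[
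\widehat\rho(\mu^f,\mu^*)\leq\sqrt{2\widehat\eps_2(f)/\gamma}+\sqrt{2\widehat\eps_2(f^*)/\gamma}.
\]
By \eqref{eq-lip}, the quantity $\|\mu^f_x-\mu^*_x\|_k$ is $\frac2\gamma$-Lipschitz in $u(x)$. So $\rho(\mu^f,\mu^*)\leq\widehat\rho(\mu^f,\mu^*)+\frac2\gamma\mathbb W_u(\bP,\hP)$. With $\omega=\E\mathbb W_u^2(\bP,\hP)$, we obtain
\begin{equation}\label{eq-any}
\E\Delta^2\leq\frac4\gamma\E\widehat\eps_2(f^*)+\frac{8\omega}{\gamma^2}.
\end{equation}
By \eqref{eq-gap}, $\widehat\eps_2(f^*)\leq\int G(x,\pi_x)\,d\hP(x)$ for every $\pi\in\Pi(\hP,\hQ)$. It remains to construct a good $\pi$.

Denote the samples by $X_i\sim\bP$ and $Y_i\sim\bQ$. Add variables $X_i'$ so that the pairs $(X_i',Y_i)$ are i.i.d.\ from $\pi^*$ and independent of all $X_i$. Relabel these pairs by a permutation which depends only on the $X_i,X_i'$ and minimizes $S=\frac1n\sum_i\|u(X_i)-u(X_i')\|^2$. The triangle inequality for $\mathbb W_u$ gives $\E S\leq4\omega$. Conditionally on all $X_i,X_i'$, the $Y_i$ are independent with laws $\mu^*_{X_i'}$. Let $\E'$ be this conditional expectation.

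Consider a cell with a nonempty set $I$ of indices $i$ such that $X_i$ lies in it. For $x$ in this cell, put $\pi_x=\frac1{|I|}\sum_{i\in I}\delta_{Y_i}$. This defines a plan in $\Pi(\hP,\hQ)$. The conditional mean of $\pi_x$ is $\nu=\frac1{|I|}\sum_{i\in I}\mu^*_{X_i'}$. By \eqref{eq-G}, the convexity of $G(x,\cdot)$ and \eqref{eq-lip},
\[
\E'G(x,\pi_x)=G(x,\nu)+\frac\gamma2\E'\|\pi_x-\nu\|_k^2\leq\frac2{\gamma|I|}\sum_{i\in I}\big(r^2+\|u(X_i)-u(X_i')\|^2\big)+\frac{\gamma R^2}{2|I|}.
\]
Summing over the cells with weights $|I|/n$ yields $\E\widehat\eps_2(f^*)\leq\frac2\gamma(r^2+4\omega)+\frac{\gamma R^2N}{2n}$. Substituting this into \eqref{eq-any} proves the first claim.

For the Gaussian kernel, $\|u(x)-u(x')\|\leq|x-x'|$ and $R^2\leq2$. Take $r=n^{-1/(d+2)}$ and $N\lesssim r^{-d}$. By \cite[Theorem 1]{fg}, $\omega$ is at most a constant times $n^{-1/2}$ for $d<4$, $n^{-1/2}\log n$ for $d=4$, and $n^{-2/d}$ for $d>4$. In all cases with $d\geq2$, this is $\lesssim n^{-2/(d+2)}$.
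\end{proof}

\subsection{The Distance-Induced Kernel}

\begin{proof}[Proof of Proposition \ref{prop-reg}]
The cost and the MMD are translation invariant, so assume $x=0$. Then $\Y$ lies in the unit ball and $\|u(y)\|^2=|y|$. Put
\[
\mu=\mu^f_0,\quad\mu'=\mu^f_{x'},\quad\nu=\gamma(\mu-\mu'),\quad\sigma=\nu+\delta_{x'}-\delta_0,\quad\eta=\|\nu\|_k.
\]
By \eqref{eq-lip}, $\eta\leq\sqrt h$ and $\|\sigma\|_k\leq2\sqrt h$. Let $\varphi(y)=\frac12(|y-x'|-|y|)$, so that $|\varphi|\leq h/2$. The function $w=V^f_{x'}-V^f_0$ is defined on all of $\R^D$, and
\begin{equation}\label{eq-w}
w(y)=\varphi(y)+\int c(y,y')\,d\nu(y')+\text{const}=w(0)-\int k(y,y')\,d\sigma(y').
\end{equation}
Since $\int(c(y,y')-c(0,y'))\,d\nu(y')=-\langle u(y),u(\nu)\rangle$, we have
\begin{equation}\label{eq-osc}
|w(y)-w(0)|\leq h+\eta\sqrt{|y|}.
\end{equation}
By Lemma \ref{lem-inner}, $w\geq0$ on $\supp\mu$ and $w\leq0$ on $\supp\mu'$. That is,
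\begin{equation}\label{eq-sign}
w\,d\nu=\gamma|w|\,d(\mu+\mu').
\end{equation}
By continuity, $w$ also has a zero in the closed unit ball. Put $W=|w(0)|$ and $B=4hL^{1/4}$, and note that $L\geq1$.

\textbf{Part 1} ($W\leq B$). We may assume $W>4h$. Then $\eta>0$, by \eqref{eq-osc} at a zero of $w$. Put $r=W^2/(4\eta^2)\geq4h$. By \eqref{eq-osc}, $|w(y)|\geq W/2-h>h$ for $|y|\leq r$. In particular, $r<1$. Integrating \eqref{eq-w} against $\nu$ and using \eqref{eq-sign} gives
\begin{equation}\label{eq-energy}
\eta^2=\int\varphi\,d\nu-\gamma\int|w|\,d(\mu+\mu').
\end{equation}

We split $\varphi$ into a smooth part and a localized part. Let $\Lambda=4L/r^2$ and
\[
g(t)=\frac1{2\sqrt\pi}\int_0^\Lambda(1-e^{-\lambda t^2})\lambda^{-3/2}\,d\lambda,\qquad t\geq0.
\]
The same integral over $(0,\infty)$ equals $t$. We have $g(t)\leq t^2\sqrt\Lambda$ and $1-g'(t)=\operatorname{erfc}(t\sqrt\Lambda)\in[0,e^{-\Lambda t^2}]$. Gaussian kernels are PDS. Hence the quadratic form $\kappa\mapsto-\frac12\iint g(|y-y'|)\,d\kappa\,d\kappa$ lies between $0$ and $\|\kappa\|_k^2$ on measures of zero mass. Put $\varphi_1(y)=\frac12(g(|y-x'|)-g(|y|))$. The Cauchy--Schwarz inequality for this form, applied to $\delta_0-\delta_{x'}$ and $\nu$, gives
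\[
\int\varphi_1\,d\nu\leq\sqrt{g(|x'|)}\,\eta\leq h\Lambda^{1/4}\eta.
\]
The remainder $\varphi_2=\varphi-\varphi_1$ satisfies $|\varphi_2|\leq h/2<|w|$ for $|y|\leq r$. For $|y|>r$, both $|y|$ and $|y-x'|$ exceed $r/2$, so $|\varphi_2(y)|\leq\frac h2e^{-\Lambda r^2/4}=\frac h2e^{-L}$. Thus \eqref{eq-energy} yields
\[
\eta^2\leq h\Lambda^{1/4}\eta+\gamma\int(|\varphi_2|-|w|)\,d(\mu+\mu')\leq h\Lambda^{1/4}\eta+\gamma he^{-L}\leq h\Lambda^{1/4}\eta+h^2.
\]
It follows that $\eta^2\leq h^2\sqrt\Lambda+2h^2\leq4h^2\sqrt L/r$. Hence $W^2=4r\eta^2\leq B^2$.

\textbf{Part 2} (weighted positivity). Write $a=|y|$, $b=|y'|$ and $\Gamma=ab+\langle y,y'\rangle$, so that $|y-y'|^2=(a+b)^2-2\Gamma$. For $q\in[0,1]$ we have $1-\sqrt{1-q}=\frac q2+\sum_{j\geq2}c_jq^j$ with $c_j>0$. Hence, for $y,y'\neq0$,
\begin{equation}\label{eq-M}
M(y,y')\stackrel{def}{=}(a+b)\,k(y,y')=\frac\Gamma2+\frac12\sum_{j\geq2}c_j\frac{(2\Gamma)^j}{(a+b)^{2j-2}}.
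\end{equation}
The kernels $\Gamma$ and $\frac1{a+b}=\int_0^\infty e^{-ta}e^{-tb}\,dt$ are PDS, and so are their products. Both $M$ and $\Gamma$ vanish if $y=0$ or $y'=0$. Therefore $M-\Gamma/2$ and $M$ are continuous PDS kernels on $\R^D$. Let $\Phi$ be a feature map of $M$. Then $\|\Phi(y)\|=\sqrt2\,|y|$.

For $\ell>0$, introduce the weights
\[
p(y)=\frac\ell{a+\ell},\qquad\dot p(y)=\ell\,\partial_\ell\,p(y)=\frac{\ell a}{(a+\ell)^2},\qquad\chi(y)=a\,p(y),\qquad\zeta(y)=\sqrt{\frac2\ell}\;\chi(y)\,\frac{a-\ell}{a+\ell}.
\]
We have $\chi(y)+\chi(y')=p(y)p(y')\big(a+b+\frac{2ab}\ell\big)$. Multiplying the term $\frac{2ab}{\ell}$ by $1=\frac{2\ell(a+b)+(a-\ell)(b-\ell)}{(a+\ell)(b+\ell)}$ gives the identity
\begin{equation}\label{eq-id}
\big[\chi(y)+\chi(y')\big]k(y,y')=\big[p(y)p(y')+4\dot p(y)\dot p(y')\big]M(y,y')+\zeta(y)\zeta(y')k(y,y').
\end{equation}
Put $\ell=e^\tau$ and $\theta(\tau)=\int p\,\Phi\,d\sigma$, so that $\theta'(\tau)=\int\dot p\,\Phi\,d\sigma$. Let $E=\|\theta(\tau)\|^2+\|\theta'(\tau)\|^2$. We integrate \eqref{eq-id} against $\sigma\otimes\sigma$, drop the nonnegative last term and use \eqref{eq-w}:
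\[
E\leq2w(0)\int\chi\,d\sigma-2\int\chi w\,d\sigma.
\]
Since $M-\Gamma/2$ is PDS,
\begin{equation}\label{eq-mom}
\Big(\int\chi\,d\sigma\Big)^2+\Big|\int y\,p(y)\,d\sigma(y)\Big|^2\leq2\|\theta(\tau)\|^2\leq2E.
\end{equation}
Next, $0\leq\chi(y)\leq|y|$. By \eqref{eq-sign} and \eqref{eq-osc}, $\int\chi w\,d\sigma\geq\chi(x')w(x')\geq-h(W+2h)$. Using $W\leq B$ and $h\leq B/4$, we arrive at $E\leq2\sqrt2B\sqrt E+\frac34B^2$. Therefore
\begin{equation}\label{eq-theta}
\|\theta(\tau)\|^2+\|\theta'(\tau)\|^2\leq16B^2\qquad\text{for all }\tau\in\R.
\end{equation}

\textbf{Part 3} (conclusion). Fix $y\neq0$ and choose $\ell=|y|$. Then $k(y,y')=M(y,y')p(y')/|y|$, and \eqref{eq-w} becomes
\begin{equation}\label{eq-rep}
w(y)=w(0)-\big\langle\theta(\log|y|),\Phi(y)/|y|\big\rangle.
\end{equation}
So $|w|\leq(1+4\sqrt2)B\leq7B$, which is (a). Letting $\ell\to\infty$ in \eqref{eq-mom} gives $|\int y\,d\nu(y)+x'|\leq4\sqrt2B$, which implies (c).

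For (b), restrict $\theta$ to $[\log h,1]$, an interval of length between $1$ and $L$. Regard it as an element of the Hilbert-valued Sobolev space $H^1$ on this interval. Point evaluations on this space have norm at most $\sqrt2$. By \eqref{eq-theta}, the triple $\vartheta_0=\big(w(0),\theta,\sqrt h\,u(\sigma)\big)$ satisfies
\[
\|\vartheta_0\|^2\leq B^2+16B^2L+4h^2\leq276h^2L^{3/2}.
\]
For $h\leq|y|\leq1$, formula \eqref{eq-rep} expresses $w(y)$ as a linear functional of $\vartheta_0$. For $|y|<h$, so does $w(y)=w(0)-\langle\sqrt h\,u(\sigma),u(y)/\sqrt h\rangle$. These functionals have norm at most $3$ and do not depend on $f$ or $x'$. Let $3\Psi_{x,h}(y)$ be their Riesz representatives, and take $\vartheta=3\vartheta_0$.
\end{proof}

The proof of Theorem \ref{thm-dist} uses two standard facts. The constants in both are universal.

\textit{Dudley's bound} (symmetrization and \cite[Theorem 16]{lb}). Let $\mathcal G$ be a class of continuous functions on a compact subset of $\R^D$, bounded by $B$ in absolute value. Suppose that its restriction to any $n$ points has an $\eps$-net in the maximum norm of log-cardinality at most $H(\eps)$. Then, for every distribution $\bQ$ on this set and every $0<\delta\leq B$,
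\begin{equation}\label{eq-dud}
\E\sup_{g\in\mathcal G}\int g\,d(\hQ-\bQ)\lesssim\delta+\frac1{\sqrt n}\int_\delta^B\sqrt{H(\eps)}\,d\eps.
\end{equation}

\textit{The dual Sudakov inequality} of Pajor and Tomczak-Jaegermann \cite[\S3.3]{lt}. If $\psi_1,\dots,\psi_m$ lie in the unit ball of a Hilbert space, then $\{(\langle\vartheta,\psi_i\rangle)_{i\leq m}:\|\vartheta\|\leq B\}$ has an $\eps$-net in the maximum norm of log-cardinality $\lesssim(B/\eps)^2\log(2m)$.

\begin{proof}[Proof of Theorem \ref{thm-dist}]
A dilation multiplies $c$ and $\Delta^2$ by the same factor, so assume $\operatorname{diam}(\X\cup\Y)\leq1$. The first term of $Z$ has zero mean. Thus \eqref{eq-Z} gives $\E\Delta^2\leq\frac2\gamma(Z_\X+Z_\Y)$, where
\[
Z_\X=\E\sup_f\int f^Cd(\hP-\bP),\qquad Z_\Y=\E\sup_f\int\bar f\,d(\hQ-\bQ).
\]
Adding a constant to $f$ shifts $f^C$, $V^f_x$ and $\bar f$ by constants. We may therefore normalize $f$ separately in each supremum.

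We recall the classical Kolmogorov--Tikhomirov count. Consider the $1$-Lipschitz functions $g$ with $|g|\leq1$ on an $(A,d)$-small set. For $i=0,\dots,I$, record $\lfloor2^ig\rfloor$ on a $2^{-i}$-net of size at most $A2^{id}$. Given the previous level, each entry has a bounded number of possible values. The full record determines $g$ within $3\cdot2^{-I}$. So this class has uniform $\eps$-nets of log-cardinality $\lesssim\eps^{-d}$. For any bounded class with such nets, \eqref{eq-dud} with $\delta=n^{-1/d}$ gives a bound of order $e_n$, where $e_n=n^{-1/d}$ for $d>2$ and $e_n=n^{-1/2}\log n$ for $d=2$.

\textbf{Part 1} ($\Y$ is small). Normalize $\bar f$ to vanish at a fixed point. These functions are uniformly Lipschitz, so $Z_\Y\lesssim e_n$. The map $\bar f\mapsto\bar f^C=f^C$ does not increase uniform distances, so $Z_\X\lesssim e_n$ too.

\textbf{Part 2} ($\X$ is small). The functions $f^C$ are uniformly Lipschitz, so $Z_\X\lesssim e_n$. It remains to bound $Z_\Y$.

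Let $I=\lceil d^{-1}\log_2n\rceil$ and $\X_0=\{x_0\}\subset\X$. For $1\leq i\leq I$, take a $2^{-i}$-net $\X_i\subset\X$ of size at most $A2^{id}$. Join each point of $\X_i$ to a parent in $\X_{i-1}$ within distance $2^{1-i}$. This gives a tree on the disjoint union of the levels. Put $\tilde f=\min_{x\in\X_I}V^f_x$. Proposition \ref{prop-reg}(a) gives
\begin{equation}\label{eq-trunc}
\|\bar f-\tilde f\|_\infty\lesssim n^{-1/d}\log^{1/4}n.
\end{equation}

Place the origin at $x_0$. After adding a constant to $f$, we have
\[
V^f_{x_0}(y)=\tfrac{1-\gamma}2|y|+\gamma\langle u(\mu^f_{x_0}),u(y)\rangle.
\]
This is the inner product of a vector of norm $\lesssim1$ with the feature $(|y|,u(y))/\sqrt2$, whose norm is at most $1$. To each edge of the tree we apply Proposition \ref{prop-reg}(b), with $h=2^{1-i}$ at level $i$. Let $\Theta_f$ be the direct sum of the coefficient vectors of the root and of all edges. For $x\in\X_I$, let $\Xi_x(y)$ consist of the features of the root and of the edges on the path to $x$, with zeros elsewhere. The maps $\Xi_x$ do not depend on $f$. Telescoping along the path gives $V^f_x(y)=\langle\Theta_f,\Xi_x(y)\rangle$, where
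\[
\|\Xi_x(y)\|^2\leq I+1,\qquad\|\Theta_f\|^2\lesssim1+\log^{3/2}n\sum_{i=1}^I2^{i(d-2)}\lesssim n^{1-2/d}\log^{5/2}n.
\]
After rescaling, $\|\Xi_x(y)\|\leq1$ and $\|\Theta_f\|\leq B_n$, where $B_n\lesssim n^{1/2-1/d}\log^{7/4}n$.

Given $y_1,\dots,y_n$, apply the dual Sudakov inequality to the $n|\X_I|\lesssim n^2$ vectors $\Xi_x(y_j)$. Taking minima over $x$ does not increase distances in the maximum norm. So the class of all $\tilde f$ is bounded by $B_n$ and has $H(\eps)\lesssim(B_n/\eps)^2\log n$. By \eqref{eq-dud} with $\delta=B_n/\sqrt n$ and by \eqref{eq-trunc},
\[
Z_\Y\lesssim n^{-1/d}\log^{1/4}n+\frac{B_n}{\sqrt n}\log^{3/2}n\lesssim n^{-1/d}\log^4n.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}

Both proofs follow Assouad's hypercube method. The distribution $\bP$ is fixed, and $\bQ$ is uniform on at least $2n$ atoms. The position of each atom is set by its own uniform random sign. Each atom is missed by the sample with probability at least $\frac12$. Given the data, the signs of the missed atoms remain independent and uniform. It suffices to bound the risk averaged over the signs.

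\begin{proof}[Proof of Theorem \ref{thm-lower}(a)]
Put $\beta=\min(1,1/\gamma)$ and $\alpha=\gamma^2\beta^3/1024\leq\frac14$. Let $m=\lceil(2n)^{1/d}\rceil$, $h=1/m$ and $N=m^d$. Divide the cube into $N$ cubes of side $h$, and let $\bP$ be uniform on their centers $x_j$. For signs $\xi_j$, let $\bQ$ be uniform on the points $y_j=x_j+\xi_j\alpha he_1$. These points are at least $h/2$ apart. Write $\mu_j=\pi^*_{x_j}$.

\textbf{Part 1} (comparison with an explicit plan). Put $\nu_j=\beta\delta_{y_j}+(1-\beta)\bQ$ and $f=-\gamma(1-\beta)\int c(\cdot,y')\,d\bQ(y')$. The function $U_{y_j,\nu_j}-f=(1-\gamma\beta)c(y_j,\cdot)$ is nonnegative. It vanishes on $\supp\nu_j$, because $\beta=1$ or $\gamma\beta=1$. By \eqref{eq-exp}, $\nu_j=\mu^f_{y_j}$.

Now sum $G_f(y_j,\mu_j)+G_{f^*}(x_j,\nu_j)$ over $j$. The integrals of the potentials cancel, since $\sum_j\mu_j=\sum_j\nu_j=N\bQ$. By \eqref{eq-G} and \eqref{eq-swap},
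\[
\gamma\sum_j\|\mu_j-\nu_j\|_k^2\leq\sum_j\langle u(x_j)-u(y_j),u(\mu_j-\nu_j)\rangle.
\]
The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq-close}
\frac1N\sum_j\|\mu_j-\nu_j\|_k^2\leq\frac{\alpha h}{\gamma^2}=\frac{\beta^3h}{1024}.
\end{equation}

\textbf{Part 2} (most conditionals have a large atom). For $z\in\R^D$ and $r>0$, put
\[
b_{z,r}(y)=\frac{|y-z-re_1|+|y-z+re_1|-2|y-z|}{2r}.
\]
Then $b_{z,r}(z)=1$ and $0\leq b_{z,r}(y)\leq r/(2|y-z|)$, since $|v+re_1|+|v-re_1|\leq2\sqrt{|v|^2+r^2}$. Also $b_{z,r}=r^{-1}\int c(\cdot,y')\,d\kappa(y')$, where $\kappa=\delta_{z+re_1}+\delta_{z-re_1}-2\delta_z$ has $\|\kappa\|_k^2=2r$. Thus, for all $\mu,\nu\in\mathcal P(\Y)$,
\begin{equation}\label{eq-bump}
\Big|\int b_{z,r}\,d(\mu-\nu)\Big|\leq\sqrt{2/r}\,\|\mu-\nu\|_k.
\end{equation}
Call $j$ \textit{bad} if $\mu_j(\{y_j\})<\beta/2$. For $r=\beta h/4$, the function $b_{y_j,r}$ is at most $\beta/4$ at the other atoms of $\bQ$. So a bad $j$ has $\int b_{y_j,r}\,d(\nu_j-\mu_j)\geq\beta/4$, and \eqref{eq-bump} gives $\|\mu_j-\nu_j\|_k^2\geq\beta^3h/128$. By \eqref{eq-close}, at most $N/8$ indices are bad, whatever the signs are.

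\textbf{Part 3} (testing). Now take $r=\beta\alpha h/4$ and $\zeta_j=b_{x_j+\alpha he_1,r}-b_{x_j-\alpha he_1,r}$. All atoms of $\bQ$ are at distance at least $2\alpha h$ from $x_j-\xi_j\alpha he_1$. If $j$ is not bad, then
\[
\xi_j\int\zeta_j\,d\mu_j\geq\frac\beta2-\frac\beta{16}\geq\frac\beta4.
\]
Given an estimator, guess $\xi_j$ by the sign of $\int\zeta_j\,d\widehat\pi_{x_j}$, choosing $+1$ in a tie. The expected number of wrong guesses is at least $N/4$. Hence, in expectation, at least $N/8$ indices are guessed wrongly and are not bad. For each of them, \eqref{eq-bump} gives $\|\widehat\pi_{x_j}-\mu_j\|_k^2\geq(\beta/4)^2r/8\gtrsim h$. So the average risk is $\gtrsim h\gtrsim n^{-1/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}(b)]
Put $\alpha=\min(\frac12,\frac1{6\gamma})$. For an integer $m\geq1$, let $h=1/(4m\sqrt d)$, $N=m^d$ and $K=\lceil12\gamma/(\alpha h^2)\rceil$. Take the least $m$ with $NK\geq2n$. Since $K$ has order $m^2$, we get $K\lesssim n^{2/(d+2)}$. Assume $D\geq d+K$.

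Let $\bP$ be uniform on the points $x_j$ of the grid $\{0,h,\dots,(m-1)h\}^d$, so that $|x_j|\leq\frac14$. For signs $\xi_{jl}$, let $\mu_j$ be uniform on the $K$ points $(\alpha x_j,\xi_{jl}e_l)\in\R^d\times\R^{D-d}$, $l=1,\dots,K$. Put $\bQ=\frac1N\sum_j\mu_j$.

\textbf{Part 1} ($\pi^*_{x_j}=\mu_j$). For $x,x'\in\R^d$, let $F(x,x')=\exp(-\frac12-\frac12|x-\alpha x'|^2)$ and $\psi(x)=F(x,x)/(1-\alpha)$. Then $\nabla\psi(x)=\nabla_1F(x,x)$. For $|x|,|x'|\leq\frac14$, the vector $z=x-\alpha x'$ has $|z|\leq\frac12$, so
\[
\nabla_1\nabla_2F(x,x')=\alpha(\mathrm{Id}-zz^\top)F(x,x')\succeq\tfrac34e^{-5/8}\alpha\,\mathrm{Id}\succeq\tfrac\alpha3\,\mathrm{Id}.
\]
Fix $i\neq j$, and put $q=x_j-x_i$ and $x(t)=x_i+tq$. Then
\begin{equation}\label{eq-twist}
\psi(x_j)-\psi(x_i)-F(x_j,x_i)+F(x_i,x_i)=\int_0^1\!\!\int_0^tq^\top\nabla_1\nabla_2F\big(x(t),x(t')\big)\,q\;dt'dt\geq\frac\alpha6|q|^2.
\end{equation}

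Put $v_j(y)=k(x_j,y)-\gamma\int k(y,y')\,d\mu_j(y')$, so that $U_{x_j,\mu_j}=\text{const}-v_j$. Let $y\in\supp\mu_i$. Then $k(x_j,y)=F(x_j,x_i)$ and $k(x_i,y)=F(x_i,x_i)$. Moreover,
\[
\int k(y,\cdot)\,d\mu_i=\frac{K-1}{eK}+\frac1K,\qquad\int k(y,\cdot)\,d\mu_j\geq e^{-\alpha^2|q|^2/2}\,\frac{K-1}{eK}\geq\frac{K-1}{eK}-\frac{\alpha^2|q|^2}2.
\]
Since $|q|\geq h$, both $\gamma/K$ and $\gamma\alpha^2|q|^2/2$ are at most $\alpha|q|^2/12$. So \eqref{eq-twist} gives $v_j(y)-\psi(x_j)\leq v_i(y)-\psi(x_i)$.

Thus $g=\max_i(v_i-\psi(x_i))$ equals $v_j-\psi(x_j)$ on $\supp\mu_j$ and is at least this function everywhere. For any plan in $\Pi(\bP,\bQ)$ with conditionals $\nu_j$, identity \eqref{eq-exp} gives
\[
\sum_j\big[C(x_j,\nu_j)-C(x_j,\mu_j)\big]\geq-\sum_j\int v_j\,d(\nu_j-\mu_j)\geq-\sum_j\int g\,d(\nu_j-\mu_j)=0.
\]
Hence the $\mu_j$ are the conditionals of the unique OT plan.

\textbf{Part 2} (posterior variance). Flipping $\xi_{jl}$ changes $u(\mu_j)$ by a vector of squared norm $(2-2e^{-2})/K^2$. Given the data, each missed atom of $\mu_j$ therefore contributes $(1-e^{-2})/(2K^2)$ to the variance of $u(\mu_j)$. The expected number of such atoms is at least $K/2$. The conditional mean squared error of any estimator is at least this variance. So the average risk is at least $(1-e^{-2})/(4K)\gtrsim n^{-2/(d+2)}$.
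\end{proof}

\end{document}
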